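# A short proof of the optimal sample complexity for linear non-Gaussian structural equation models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear non-Gaussian acyclic models (LiNGAMs) allow a causal graph to be identified from observational data. Oh, Han and Park (2025) showed that an algorithm based on distance covariance recovers a sub-Gaussian LiNGAM with $p$ nodes and maximum indegree $d$ from order $d\log(p/d)$ samples. Their proof passes through a long chain of truncation and matrix perturbation estimates. This study gives a short, elementary proof for the same algorithm and the same test. Hölder's inequality controls the sampling error, and the orthogonality of least squares controls the error from fitting residuals. The argument also removes the eigenvalue assumption and improves the dependence on the test threshold from quartic to quadratic. A short proof of the accompanying lower bound is included.

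## 1 Introduction

A linear structural equation model describes causal relationships through a directed acyclic graph (DAG). Shimizu et al. (2006) show that independent non-Gaussian errors make this graph identifiable, and Shimizu et al. (2011) recover it by examining the independence of regression residuals. Wang and Drton (2020) and Zhao et al. (2022) obtain guarantees in high dimensions.

For Gaussian models with equal error variances, Gao et al. (2022) identify the optimal rate $d\log(p/d)$. Oh et al. (2025) reach this rate for sub-Gaussian LiNGAMs with the algorithm OptLiNGAM, and Oh et al. (2026) extend the approach to models with feedback.

The rate has a simple explanation: about $\binom pd$ parent sets must be tested, and each test errs with exponentially small probability. However, the proof of the main result of Oh et al. (2025), their Theorem 5, needs nine auxiliary lemmas to make this precise. Is there a proof about as simple as the explanation?

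This study gives one, using one proposition and two lemmas. It rests on three observations.

1. Every test compares two least-squares residuals, so only one kind of statistic needs analysis.
2. This statistic is scale invariant, and its terms are seminorms in each argument. It therefore suffices to control fitted residuals in the empirical norm. Regression coefficients and inverse covariance matrices never need to be bounded.
3. Each term is an average over quadruples of observations, and a given observation occurs in at most a fraction $4/n$ of them. Hölder's inequality turns this directly into an exponential tail bound, with no truncation or reduction to U-statistics.

Section 2 fixes the notation and reviews earlier proofs. Section 3 characterizes parent sets, Section 4 states the algorithm and its guarantees, and Section 5 concludes. All proofs are in the Supplementary, Sections 6–9.

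## 2 Preliminaries

This section describes the model and then relates our argument to earlier work.

### 2.1 Problem Settings

Let $G=(V,E)$ be a DAG on $V=\{1,\dots,p\}$ with maximum indegree $d=d_{in}\ge1$. Write $\mathrm{Pa}(j)$ for the parents of $j$ and $\mathrm{Nd}(j)\subset V\setminus\{j\}$ for its non-descendants. An *ordering* lists parents before children. A set is *ancestral* if it contains the parents of all its members.

Let $X=(X_j)_{j\in V}$ be centered, with covariance $\Sigma\succ0$. We observe the first $n$ of the independent copies $X^{(1)},X^{(2)},\dots$ and set $\widehat\Sigma=n^{-1}\sum_{i\le n}X^{(i)}X^{(i)T}$. Let $\mathcal L_A$ be the space of linear forms in $(X_k)_{k\in A}$. It carries a population and an empirical product,
$$\langle u^TX,v^TX\rangle=u^T\Sigma v,\qquad \langle u^TX,v^TX\rangle_n=u^T\widehat\Sigma v,$$
with associated (semi)norms $\|\cdot\|$ and $\|\cdot\|_n$. These formulas are also used when $u$ and $v$ depend on the data.

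For $j\notin C$, the residual $e_{j,C}$ is $X_j$ minus its orthogonal projection onto $\mathcal L_C$. For $\ell\notin C\cup\{j\}$, one Gram–Schmidt step gives
$$r_C(\ell,j):=e_{\ell,C}-\frac{\langle e_{\ell,C},e_{j,C}\rangle}{\|e_{j,C}\|^2}\,e_{j,C}=e_{\ell,C\cup\{j\}}.\tag{1}$$
The fitted forms $\hat e_{j,C}$ and $\hat r_C(\ell,j)$ are defined with the empirical product and obey the same identity. Also, $X_k=e_{k,\emptyset}=\hat e_{k,\emptyset}$.

### 2.2 Sub-Gaussian LiNGAMs

In a LiNGAM,
$$X_j=\sum_{k\in\mathrm{Pa}(j)}\beta_{k,j}X_k+\epsilon_j,\qquad j\in V,\tag{2}$$
with nonzero edge weights and independent, centered, continuous, non-Gaussian errors. The model is *sub-Gaussian* if every $\|\epsilon_j\|_{\psi_2}$ is finite, where $\|Y\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Y^2/s^2}\le2\}$.

Let $\kappa$ be the smallest number such that
$$\mathbb E\exp(Y^2/\kappa^2)\le2\quad\text{for all }Y\in\mathcal L_V\text{ with }\|Y\|=1.\tag{3}$$
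Expanding the exponential shows that $\kappa\ge1$ and that $\mathbb EY^4\le2\kappa^4$ for such $Y$. Independent centered variables satisfy $\|\sum\xi_j\|_{\psi_2}^2\le C_0\sum\|\xi_j\|_{\psi_2}^2$ with an absolute constant $C_0$ (Vershynin, 2018, Proposition 2.6.1). Hence
$$\kappa^2\le C_0\max_j\frac{\|\epsilon_j\|_{\psi_2}^2}{\mathrm{Var}(\epsilon_j)},\tag{4}$$
whatever the graph and its weights.

### 2.3 Relevant Proofs for Linear Models

Oh et al. (2025) treat the pairs $(e_{j,C},X_k)$ and $(e_{j,C},r_C(\ell,j))$ separately. Their Lemmas 9–17 combine the truncation argument of Li et al. (2012) with perturbation bounds for inverse matrices and Schur complements. We use none of these lemmas. We do keep their split into sampling and fitting errors, and their use of Cauchy–Schwarz for the latter, which follows Zhao et al. (2022).

The closest later work is Oh et al. (2026). It obtains quadratic dependence on its separation margins for a different algorithm, with separate covariance and dependence scores. It relies on eigenvalue bounds to control the regressions and to standardize residuals, and our proof has no such step. Two ideas used below appear in that paper: working with arbitrary ancestral sets, within which covariance detects an omitted parent, and a lower-bound family with one child and weights of order $d^{-1/2}$. This comparison is based on its main text, and individual estimates may overlap with its appendix.

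The remaining tools are also known. The choice of a last missing parent to avoid path cancellation appears in Shah et al. (2026), and Oh et al. (2025) make a similar choice using layers. Working in the prediction norm is standard in random-design regression (Hsu et al., 2014). The form of Hölder's inequality that we reprove is due to Finner (1992). For tail bounds of the resulting kind, see Gavinsky et al. (2015) and Pelekis et al. (2017). Ni and Huo (2024) give other concentration bounds for distance covariance, and Daskalakis et al. (2025) remove condition-number bounds for Gaussian DAGs. Our contribution is the short route to the theorem through these tools.

## 3 Properties of LiNGAMs

This section states the only structural fact that we need. For $C\subset R\subset V$ and $j\notin R$, the *test pairs* of $(R,j,C)$ are
$$(e_{j,C},X_k)\ \text{ for }k\in R,\qquad (e_{j,C},r_C(\ell,j))\ \text{ for }\ell\notin R\cup\{j\}.\tag{5}$$

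**Proposition 1.** *In a LiNGAM (2), let $R$ be ancestral, $j\notin R$ and $C\subset R$. Every pair in (5) is independent if and only if $\mathrm{Pa}(j)\subset C$.*

Taking $R$ to be a union of initial topological layers gives Theorem 2 of Oh et al. (2025). The statement is also the single-node acyclic case of the sparse-adjustment proposition of Oh et al. (2026).

Faithfulness is not needed. For example, let $X_1=\epsilon_1$, $X_2=X_1+\epsilon_2$ and $X_3=X_2-X_1+\epsilon_3$. Then $X_3=\epsilon_2+\epsilon_3$ is independent of its parent $X_1$. However, the error of its last parent cannot cancel, and the pair $(X_3,r_\emptyset(2,3))$ reveals that node 3 is not a source.

## 4 Algorithm

This section recalls OptLiNGAM and its test. For a form $U$, let $U_a$ be its value at $X^{(a)}$. Define
$$\begin{aligned}
I_1(U,W)&=\mathbb E|U_1-U_2||W_1-W_2|,\\
I_2(U,W)&=\mathbb E|U_1-U_2||W_3-W_4|,\\
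I_3(U,W)&=\mathbb E|U_1-U_2||W_1-W_3|,
\end{aligned}\qquad\quad T=\frac{I_1+I_2-2I_3}{I_2}.$$
The numerator is the squared distance covariance. It is nonnegative and vanishes exactly when $U$ and $W$ are independent (Székely et al., 2007). The triangle inequality $|W_1-W_2|\le|W_1-W_3|+|W_2-W_3|$ gives $I_1\le2I_3$, so $0\le T\le1$.

The statistics $\widehat I_i$ and $\widehat T$ replace each expectation by the average over all $n^4$ quadruples of observations. The level-$\alpha$ test rejects independence when $n\widehat T>\Phi^{-1}(1-\alpha/2)^2$, where $\Phi$ is the standard normal distribution function. As in Section 11 of Oh et al. (2025), we take $\alpha_n=2(1-\Phi(\sqrt{n\epsilon_0}))$, so the test rejects exactly when $\widehat T>\epsilon_0$. Say that $(R,j,C)$ *passes* if the fitted version of every pair in (5) is accepted.

> **Algorithm 1** (OptLiNGAM; Oh et al., 2025).
>
> **Step 1)** Let $R$ be the set of nodes $j$ for which $(\emptyset,j,\emptyset)$ passes. Give them no parents.
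>
> **Step 2)** While $R\ne V$, try $q=1,\dots,|R|$ in turn, stopping at the first $q$ for which some $(R,j,C)$ with $|C|=q$ passes. For each such $j$, let $\widehat{\mathrm{Pa}}(j)$ be a passing set of size $q$. Then add all these nodes to $R$.
>
> **Return** the graph $\widehat G$ with these parent sets.

The algorithm is not given $d$. A run that stalls or meets an undefined statistic counts as a failure.

### 4.1 Theoretical Guarantees

#### 4.1.1 Required Assumptions

**Assumption 2 (Dependency).** *The eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$.*

Let $\mathcal F$ be the set of all pairs (5) with $R$ ancestral and $|C|\le d$.

**Assumption 3 (Minimal Signal).** *For some $\tau_1\in(0,1]$, every pair in $\mathcal F$ has $T=0$ or $T\ge\tau_1$.*

An ancestral set that omits $j$ lies in $\mathrm{Nd}(j)$. Hence every pair in $\mathcal F$ is covered by Assumption 4 of Oh et al. (2025), which therefore implies Assumption 3 with the same $\tau_1$.

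#### 4.1.2 Consistency

**Theorem 4.** *Let a sub-Gaussian LiNGAM with $d\le p/2$ satisfy Assumption 3, and run Algorithm 1 with any $\epsilon_0\in(0,\tau_1/2)$. For an absolute constant $c>0$,*
$$\Pr(\widehat G=G)\ge1-3\Big(\frac pd\Big)^d\exp\Big(-\frac{c\,\epsilon_0^2}{\kappa^{12}}\,n\Big).\tag{6}$$
*In particular, if Assumption 2 also holds, then*
$$\Pr(\widehat G=G)\ge1-D_1\Big(\frac pd\Big)^d\exp\Big(-\frac{D_2\,\epsilon_0^4}{\lambda^{36}}\,n\Big),\tag{7}$$
*where $D_1=3$ and $D_2>0$ depends only on $K=\max_j\|\epsilon_j\|_{\psi_2}$.*

Inequality (7) is Theorem 5 of Oh et al. (2025), whose constants likewise depend on the sub-Gaussian parameter. Inequality (6) shows that, for a given signal, the conditioning of $\Sigma$ plays no role.

#### 4.1.3 Sample Optimality

For $\lambda>1$ and $d\le p/2$, let $\mathcal M_{p,d}(\lambda)$ consist of the sub-Gaussian LiNGAMs on $p$ nodes with maximum indegree $d$ that satisfy Assumption 2. The next statement is Lemma 6 of Oh et al. (2025), with explicit constants.

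**Lemma 5.** *Let $\delta\in(0,1/2)$ and $n\le(1-2\delta)\,d\log(p/d)/(8\log\lambda)$. Every estimator $\widehat G$ satisfies*
$$\sup_{M\in\mathcal M_{p,d}(\lambda)}\Pr(\widehat G\ne G(M))\ge\delta-\frac{50}{pd\log(p/d)}.$$

Together, the two bounds give their Corollary 7.

**Corollary 6.** *With $\lambda$, $\kappa$, $\epsilon_0$ and the error probability treated as constants, the sample size sufficient in Theorem 4 and the sample size necessary in Lemma 5 both have order $d\log(p/d)$.*

As in the original statement, the class $\mathcal M_{p,d}(\lambda)$ does not fix $\tau_1$. The models in our proof of Lemma 5 have bounded $\kappa$, and their signal is bounded below in terms of $d$ and $\lambda$ alone. We do not claim a lower bound with a signal that is uniform in $d$.

## 5 Conclusion

This study derives the guarantee for OptLiNGAM from a characterization of parent sets and a single deviation bound for two fitted residuals. The proof needs no eigenvalue bounds and gives a sample size quadratic in $1/\epsilon_0$. We have not optimized the power of $\kappa$, and the sharp joint dependence on $d$ and $\tau_1$ is not settled here.

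---

# Supplementary

## 6 Proof for Proposition 1

We use the classical theorem of Darmois (1953) and Skitovitch (1953): if $\xi_1,\dots,\xi_p$ are independent and $\sum a_i\xi_i$ is independent of $\sum b_i\xi_i$, then every $\xi_i$ with $a_ib_i\ne0$ is Gaussian.

*Proof.* The $X_k$ form a basis of $\mathcal L_V$, and the errors form an orthogonal basis. Since $R$ is ancestral, forms in $\mathcal L_R$ involve only errors indexed by $R$.

*Case 1: $\mathrm{Pa}(j)\subset C$.* Then $e_{j,C}=\epsilon_j$. The second member of each pair in (5) is orthogonal to $\epsilon_j$. It is therefore a combination of the other errors, and so is independent of $\epsilon_j$.

*Case 2: $\mathrm{Pa}(j)\subset R$ but $\mathrm{Pa}(j)\not\subset C$.* Then $e_{j,C}=\epsilon_j+Y$ with $Y\in\mathcal L_R$. An omitted parent has a nonzero coefficient in $Y$, so $\langle e_{j,C},Y\rangle=\|Y\|^2>0$. Hence $e_{j,C}$ is correlated with some $X_k$, $k\in R$.

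*Case 3: $\mathrm{Pa}(j)\not\subset R$.* Let $\ell$ be the last node of $\mathrm{Pa}(j)\setminus R$ in an ordering. No other parent of $j$ descends from $\ell$, since each lies in $R$ or precedes $\ell$. Thus the coefficients of $(\epsilon_\ell,\epsilon_j)$ are $(\beta_{\ell,j},1)$ in $e_{j,C}$ and $(1,0)$ in $e_{\ell,C}$. These vectors are not proportional, so by (1), $r_C(\ell,j)$ involves at least one of the two errors. As $e_{j,C}$ involves both, the two forms are dependent by the Darmois–Skitovitch theorem. ∎

## 7 Proof for Theorem 4

The proof uses one deviation bound, established in Section 7.1.

**Lemma 7.** *Let $U=e_{j,A}$ and $W=e_{k,B}$, with fitted versions $\hat U$ and $\hat W$. Suppose that $D=A\cup B\cup\{j,k\}$ has at most $m$ elements, and let $0<x\le1$. With probability at least $1-3\cdot9^m\exp(-c_0nx^2/\kappa^{12})$, where $c_0=5760^{-2}$, the statistic $\widehat T(\hat U,\hat W)$ is defined and*
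$$|\widehat T(\hat U,\hat W)-T(U,W)|\le x.$$

*Proof of Theorem 4.* Let $\mathcal E$ be the event that $|\widehat T-T|\le\epsilon_0$ for every pair in $\mathcal F$. Since $\tau_1>2\epsilon_0$, all these pairs are tested correctly on $\mathcal E$.

**Recovery on $\mathcal E$.** We show by induction that $R$ is ancestral, contains all sources, and has been assigned the true parent sets. After Step 1 this follows from Proposition 1 with $R=C=\emptyset$.

Suppose that it holds and $R\ne V$. Some node outside $R$ has all its parents in $R$, for instance the first in an ordering. Let $q^*$ be the least indegree of such a node, so that $1\le q^*\le\min\{d,|R|\}$. For $q\le q^*$, only pairs in $\mathcal F$ are tested, so $(R,j,C)$ passes exactly when $\mathrm{Pa}(j)\subset C$. The search therefore stops at $q^*$, where every passing triple has $C=\mathrm{Pa}(j)$. This enlarges $R$ and preserves the induction hypothesis. Hence $\widehat G=G$.

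**Probability of $\mathcal E$.** Put $N=(p/d)^d$. Since $p/d\ge2$, we have $N\ge2^d$ and $N\ge(p/d)2^{d-1}\ge p$. A pair in $\mathcal F$ is determined by its type, two nodes and the set $C$, so
$$|\mathcal F|\le2p^2\sum_{q\le d}\binom pq\le2p^2(ep/d)^d\le2e^dN^3.$$
By (1), Lemma 7 applies to every pair with $m=d+2$. As $(9e)^d\le2^{5d}\le N^5$, the union bound gives
$$\Pr(\mathcal E^c)\le486\,N^8\exp(-c_0n\epsilon_0^2/\kappa^{12}).$$
A probability is at most its eighth root, and $486^{1/8}<3$. This proves (6) with $c=c_0/8$.

Finally, $\epsilon_j=u^TX$ with $u_j=1$, so Assumption 2 gives $\mathrm{Var}(\epsilon_j)\ge1/\lambda$. Then $\kappa^2\le C_0K^2\lambda$ by (4). Since $\epsilon_0\le1\le\lambda$, inequality (7) follows with $D_2=c(C_0K^2)^{-6}$. ∎

If the sub-Gaussian parameter $K$ is instead defined as a bound on $\|u^TX\|_{\psi_2}$ over Euclidean unit vectors $u$, then $\kappa^2\le K^2\lambda$, and (7) follows in the same way.

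### 7.1 Proof for Lemma 7

*Proof.* Neither $T$ nor $\widehat T$ changes when an argument is multiplied by a positive number. Dividing $U,\hat U$ by $\|U\|$ and $W,\hat W$ by $\|W\|$, we may assume $\|U\|=\|W\|=1$. Set $\eta=x/(180\kappa^4)$.

**Sampling error.** Consider the inequalities
$$|\widehat I_i(U,W)-I_i(U,W)|\le\eta\qquad(i=1,2,3),\tag{8}$$
$$|\langle Y,Z\rangle_n-\langle Y,Z\rangle|\le\eta\|Y\|\|Z\|\qquad(Y,Z\in\mathcal L_D).\tag{9}$$
The unit sphere of $(\mathcal L_D,\|\cdot\|)$ has a $1/4$-net of at most $9^m$ points, and the norm of a symmetric bilinear form $Q$ is at most twice the maximum of $|Q(Y,Y)|$ over this net (Vershynin, 2012, Lemmas 5.2 and 5.4). So (9) holds once $|\|Y\|_n^2-1|\le\eta/2$ on the net.

We apply Lemma 8 below with $t=\eta/(4\kappa^2)$. For a net point, take the kernel $Y_1^2$ and $L=2\kappa^2$. For (8), take $L=4\kappa^2$ and the three kernels
$$|U_1-U_2||W_a-W_b|\le U_1^2+U_2^2+W_a^2+W_b^2.$$
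The moment condition of Lemma 8 follows from (3) and convexity of the exponential, even when observations are repeated. Hence (8) and (9) hold except with probability
$$2(9^m+3)e^{-nt^2/64}\le3\cdot9^m\exp(-c_0nx^2/\kappa^{12}).$$
The rest of the proof is deterministic and assumes (8) and (9).

**Fitting error.** By (9), the norms $\|\cdot\|$ and $\|\cdot\|_n$ agree on $\mathcal L_D$ up to a factor $\sqrt2$. In particular, the fitted residuals are well defined. The form $Y=U-\hat U$ lies in $\mathcal L_A$, so $\langle U,Y\rangle=0$ and $\langle\hat U,Y\rangle_n=0$. Therefore
$$\|Y\|_n^2=\langle U,Y\rangle_n-\langle U,Y\rangle\le\eta\|Y\|\le\sqrt2\,\eta\|Y\|_n.$$
Thus $\|U-\hat U\|_n\le\sqrt2\,\eta$. Also $\|\hat U\|_n\le\|U\|_n\le\sqrt2$, by least squares. The same bounds hold for $W$.

Each $\widehat I_i$ is a seminorm in either argument, and Cauchy–Schwarz gives $\widehat I_i(Y,Z)\le2\|Y\|_n\|Z\|_n$ for all forms $Y,Z$. Consequently,
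$$|\widehat I_i(\hat U,\hat W)-\widehat I_i(U,W)|\le\widehat I_i(U-\hat U,\hat W)+\widehat I_i(U,W-\hat W)\le8\eta.$$
Together with (8), this shows that $\Delta_i=\widehat I_i(\hat U,\hat W)-I_i(U,W)$ satisfies $|\Delta_i|\le9\eta$.

**The ratio.** Hölder's inequality gives $1=(\mathbb EU^2)^3\le(\mathbb E|U|)^2\,\mathbb EU^4\le2\kappa^4(\mathbb E|U|)^2$, and likewise for $W$. Since both variables are centered, Jensen's inequality yields
$$I_2(U,W)\ge\mathbb E|U|\,\mathbb E|W|\ge\frac1{2\kappa^4}.$$
Hence $\widehat I_2(\hat U,\hat W)\ge1/(2\kappa^4)-9\eta\ge1/(4\kappa^4)$. Writing $T=T(U,W)\in[0,1]$, we conclude that
$$|\widehat T(\hat U,\hat W)-T|=\frac{|\Delta_1+\Delta_2-2\Delta_3-T\Delta_2|}{\widehat I_2(\hat U,\hat W)}\le4\kappa^4\cdot45\eta=x.\qquad∎$$

If $\widehat\Sigma$ is computed after subtracting the sample mean, replace the kernel $Y_1^2$ by $(Y_1-Y_2)^2/2\le Y_1^2+Y_2^2$. The proof and its constants are otherwise unchanged.

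## 8 A Useful Lemma

**Lemma 8.** *Let $h\ge0$ be measurable, and write $h_{\mathbf i}=h(X^{(i_1)},\dots,X^{(i_4)})$. Suppose that $\mathbb E\exp(h_{\mathbf i}/L)\le2$ for every quadruple $\mathbf i$, with repeated indices allowed. Let $H=n^{-4}\sum_{\mathbf i\in\{1,\dots,n\}^4}h_{\mathbf i}$ and $\mu=\mathbb Eh_{(1,2,3,4)}$. Then, for $0<t\le1$,*
$$\Pr(|H-\mu|>Lt)\le2e^{-nt^2/64}.$$

*Proof.* Rescale so that $L=1$. We may assume $n\ge12/t$, since otherwise the bound exceeds one. Every $\mathbb Eh_{\mathbf i}$ lies in $[0,1]$, and at most a fraction $6/n$ of the quadruples have a repeated index. Hence $|\mathbb EH-\mu|\le6/n\le t/2$.

For $|s|\le1$, the power series gives $e^{sh}\le1+sh+s^2(e^h-1)$. Thus $\mathbb Ee^{sh_{\mathbf i}}\le1+s\mathbb Eh_{\mathbf i}+s^2$, and so
$$F_{\mathbf i}:=\exp\big(s(h_{\mathbf i}-\mathbb Eh_{\mathbf i})\big)\quad\text{satisfies}\quad\mathbb EF_{\mathbf i}\le e^{s^2}.$$

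Each observation is an argument of at most $r=4n^3$ of the $F_{\mathbf i}$. This implies Finner's inequality,
$$\mathbb E\prod_{\mathbf i}F_{\mathbf i}^{1/r}\le\prod_{\mathbf i}(\mathbb EF_{\mathbf i})^{1/r}.\tag{10}$$
To see this, integrate over $X^{(1)}$ with the other observations fixed. Apply Hölder's inequality to the at most $r$ factors that involve $X^{(1)}$, padding with factors equal to one. The result is a product of the same form, with each $F_{\mathbf i}$ replaced by its integral over $X^{(1)}$. Repeating this for $X^{(2)},\dots,X^{(n)}$ gives (10).

Since $n^4/r=n/4$, inequality (10) yields
$$\mathbb E\exp\big(sn(H-\mathbb EH)/4\big)\le\exp(s^2n/4).$$
Markov's inequality with $s=\pm t/4$ now gives $\Pr(|H-\mathbb EH|>t/2)\le2e^{-nt^2/64}$. ∎

## 9 Proof for Lower Bound of Sample Complexity

Oh et al. (2025) use uniform errors. However, two distinct uniform laws have infinite Kullback–Leibler divergence in at least one direction. We therefore use an everywhere positive density, together with the one-child graphs of Oh et al. (2026).

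We need Fano's inequality in the following form (see Wainwright, 2019, Section 15.3). If $J\ge2$ laws each have divergence at most $\rho$ from a fixed law $P_0$, then any rule for identifying the law from $n$ independent observations has maximum error probability at least $1-(n\rho+\log2)/\log J$.

*Proof of Lemma 5.* If $p<16$, then $pd\log(p/d)\le p^2/e<100$ and the claimed bound is negative. Assume $p\ge16$, so that $N=(p/d)^d\ge p\ge16$.

Let the errors be i.i.d. with density proportional to $e^{-ay^4}$, with $a$ chosen to give variance one. This law is sub-Gaussian and non-Gaussian. Integration by parts gives $a\mathbb E\epsilon_j^4=1/4$, and hence $a\le1/4$. Put $b=1-\lambda^{-1/2}$, so that $0<b<1$ and $b\le\frac12\log\lambda$.

For each $S\subset V$ of size $d$ and each $j\notin S$, let $P_{j,S}$ be the law of the model
$$X_k=\epsilon_k\quad(k\ne j),\qquad X_j=Y+\epsilon_j,\qquad Y=\frac b{\sqrt d}\sum_{k\in S}X_k.$$
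These models have $J=(p-d)\binom pd\ge N$ distinct graphs. In each of them $X=(I+B)\epsilon$, where $B$ has operator norm $b$. The eigenvalues of $\Sigma$ therefore lie in $[(1-b)^2,(1+b)^2]\subset[\lambda^{-1},\lambda]$, and the model belongs to $\mathcal M_{p,d}(\lambda)$.

Let $P_0$ be the law of $\epsilon$. Since $\mathbb EY^2=b^2$ and $\mathbb EY^4\le b^4(3+\mathbb E\epsilon_j^4)$,
$$\mathrm{KL}(P_{j,S}\,\|\,P_0)=a\,\mathbb E\big[(\epsilon_j+Y)^4-\epsilon_j^4\big]=a(6b^2+\mathbb EY^4)\le\tfrac32b^2+b^4\le2\log\lambda.$$
The hypothesis gives $2n\log\lambda\le\frac14\log N$. By Fano's inequality, the maximum error probability is at least $1-\frac14-\frac{\log2}{\log16}=\frac12>\delta$. ∎

It remains to verify the remark after Corollary 6. By (4), $\kappa$ is bounded by an absolute constant on this family. Isolated nodes in a conditioning set do not change any residual, and a test pair is independent if either of its two nodes is isolated. All nonzero values of $T$ on $\mathcal F$ thus come from one model on $d+1$ nodes, so their minimum is positive and depends only on $d$ and $\lambda$.
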